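\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\OPT}{OPT}
\newcommand{\Oh}{\mathcal{O}}

\title{On the Price of Anarchy of Selfish Network Creation\\ under Targeted Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Networks like the Internet are built by selfish agents, and they must survive deliberate attacks as well as accidents. We study how the kind of threat affects the Price of Anarchy (PoA), maximized over all edge prices, in the game of Chauhan, Lenzner, Melnichenko and M\"unn. In this game $n$ agents buy edges to reduce their expected distances after an attack.

Our main result concerns an adversary who removes a single node so as to maximize the total remaining distance. Ties are broken uniformly, and every agent plans for the removal of a node other than itself. Under this adversary the PoA is polynomial: it is $\Omega(n^{1/4})$ and $\Oh(n^{1/4}\log^{3/4}n)$. It matters both that the attack is targeted and that it hits a node. For a random node the PoA is $2^{\Theta(\sqrt{\log n})}$. If $k$ edges are removed, at random or so as to maximize the damage, then the PoA is $2^{\Oh(\sqrt{\log n})}$ for every $k$, and this is tight for $k\le 2^{\sqrt{\log n}}$. Finally, over all $k$ and all edge-removing adversaries who disconnect the network with positive probability whenever they can, the largest PoA is $\Theta(n^{1/3})$.
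\end{abstract}

\section{Introduction}
Many important networks have no designer. Their links are paid for by independent parties, each of whom wants short routes and wants to keep them when something breaks. Game theory lets us ask whether such parties end up with a good network, and the Price of Anarchy measures by how much they can miss the optimum.

The answer should depend on what breaks. Albert, Jeong and Barab\'asi~\cite{AJB00} observed that Internet-like networks tolerate random failures but suffer when their most important nodes are attacked. In their experiments the network is given in advance. Strategic agents, however, know the threat and can prepare for it. Does the difference between accidents and attacks survive?

We show that it does. With random failures the loss due to selfishness is subpolynomial. The same holds for targeted attacks on arbitrarily many edges. A targeted attack on a single node makes the loss polynomial. In the bad equilibria that we construct, the attack itself does little harm. The agents refrain from improving the network because any substantial improvement would redirect the adversary to the node on which that improvement depends.

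\subsection{Related Work}
In the Network Creation Game (NCG) of Fabrikant et al.~\cite{Fab03}, agents pay $\alpha$ per edge plus the sum of their distances. Demaine et al.~\cite{De12} used region growing to show that its PoA is $2^{\Oh(\sqrt{\log n})}$, and that it is constant for $\alpha\le n^{1-\varepsilon}$. Very recently, Alimi et al.~\cite{ABGL26} proved a lower bound of $\Omega(\sqrt{\log n/\log\log n})$. For the max-distance version, Schlegel~\cite{Sch26} obtained a lower bound of $2^{\Omega(\sqrt{\log n})}$ from the distance-uniform graphs of Lavrov, Loh and Messegu\'e~\cite{LLM19}.

Different adversaries have mostly been compared in models where agents only count the nodes they can reach. Kliemann~\cite{Kli11} defined general edge-removing adversaries and analyzed the random one and the most damaging one. Node attacks are studied in~\cite{GJKKM16,KSS16}. For the model of Goyal et al.~\cite{GJKKM16}, Doubez, Lenzner and Wunderlich~\cite{DLW25} showed that non-trivial equilibria have nearly optimal welfare under the most damaging attacker, whereas a tailored attacker can cause low welfare.

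Distances and failures were combined by Meirom, Mannor and Orda~\cite{MMO15} and by Chauhan et al.~\cite{CLMM16}. The latter paper is our starting point. Its Adversary NCG (Adv-NCG) removes one edge uniformly at random. The authors prove that the PoA is at least $2$ and at most $\Oh(\min\{1+\sqrt{\alpha},\,1+\alpha/\sqrt n\})$. They leave open whether it is non-constant and whether region growing can be adapted, and they propose to study other adversaries, in particular node-removing and local ones.

\subsection{Model and Notation}
There are $n$ agents, who are the nodes of a multi-graph $G=(V,E)$. The strategy $S_u$ of agent $u$ is a multi-set of other nodes, and $u$ owns one undirected edge for each element of $S_u$. Let $\delta_G(u)=\sum_{v\in V(G)}d_G(u,v)$, which is infinite if $G$ is disconnected. As in~\cite{CLMM16}, the cost of $u$ is $\alpha|S_u|+dist_G(u)$, where $dist_G(u)$ is the expected value of $\delta(u)$ in the network that remains after the attack. The social cost $cost(G)$ is the sum of all agents' costs, and $\OPT$ is its minimum for the given $n$, $\alpha$ and adversary. A network is a Nash equilibrium (NE) if no agent can strictly decrease its cost by changing its strategy. The \emph{PoA of an adversary} is the supremum of $cost(G)/\OPT$ over all $\alpha>0$ and all NE networks $G$ on $n$ nodes. We assume throughout that $n$ is sufficiently large.

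A \emph{node adversary} removes one node $x$. An agent has no distances after its own removal, so agent $u$ plans for an attack on $V\setminus\{u\}$.
\begin{itemize}
\item The \emph{random} node adversary chooses $x\ne u$ uniformly.
\item The \emph{targeted} node adversary chooses uniformly among those nodes $x\ne u$ that maximize the sum of all distances in $G-x$.
\end{itemize}
An \emph{edge adversary with budget $k\ge1$} assigns to every network $G$ and agent $u$ a probability distribution on sets $F$ of at most $k$ edges. We require that it finds small cuts: if $G$ is not $(k+1)$-edge-connected, then for every agent $G-F$ is disconnected with positive probability. The main examples are the following.
\begin{itemize}
\item The \emph{random} edge adversary removes $\min\{k,|E|\}$ edges uniformly at random. For $k=1$ this is the Adv-NCG.
\item The \emph{targeted} edge adversary chooses uniformly among the sets $F$ that maximize the sum of all distances in $G-F$.
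\item The \emph{worst-case} edge adversary chooses for each agent $u$ a set $F$ maximizing $\delta_{G-F}(u)$.
\end{itemize}

For node adversaries we put $k=1$. We call a network \emph{robust} if it is $2$-connected (for node adversaries) or $(k+1)$-edge-connected (for edge adversaries). For a set $S$ of nodes, $\bar d_G(S)$ is the average of $d_G(S,z)$ over all $z\in V(G)$. A \emph{median} is a node $v$ minimizing $\bar d_G(v)$. The \emph{average distance} $W(G)$ is the average of $\bar d_G(v)$ over all $v$. Logarithms are binary, $a^+=\max\{a,0\}$, and
$$\kappa=\frac{\alpha(k+1)}{n},\qquad \lambda=\min\left\{\sqrt{\log n},\ \frac{\log n}{\log(k+1)}\right\}.$$

\subsection{Our Contribution}
Table~\ref{tab} lists our bounds. The main result is its first row: the PoA of the targeted node adversary is $n^{1/4}$ up to a factor of $\Oh(\log^{3/4}n)$. The next three rows show that the PoA is $2^{\Oh(\sqrt{\log n})}$ if the node is chosen at random or if edges are attacked instead. For random edge-removal it is bounded if and only if $k\ge n^{\Omega(1)}$.

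\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Adversary & Lower bound & Upper bound & Theorems\\
\hline
targeted node & $\Omega(n^{1/4})$ & $\Oh(n^{1/4}\log^{3/4}n)$ & \ref{thm_node_lower}, \ref{thm_node_upper}\\
random node & $\Omega(2^{\sqrt{\log n}/4})$ & $\Oh(8^{\sqrt{\log n}})$ & \ref{thm_hanoi}, \ref{thm_random_node}\\
$k$ edges, random & $\Omega(2^{\lambda/4})$ & $\Oh(16^\lambda)$ & \ref{thm_hanoi}, \ref{thm_edges}\\
$k$ edges, targeted or worst-case & $\Omega(2^{\lambda/4})$ & $\Oh(16^\lambda+\sqrt{\log n})$ & \ref{thm_hanoi}, \ref{thm_edges}\\
$k$ edges, every adversary & $\Omega(2^{\lambda/4})$ & $\Oh(\min\{k16^\lambda,n^{1/3}\})$ & \ref{thm_hanoi}, \ref{thm_edges}\\
$k$ edges, some adversary & $\Omega(\min\{k,n^{1/3}\})$ & & \ref{thm_threshold}\\
\hline
\end{tabular}
\caption{Bounds on the PoA. All hidden constants are absolute.}
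\label{tab}
\end{table}

By the fifth row, \emph{every} edge adversary with budget $1$ has PoA $2^{\Theta(\sqrt{\log n})}$. This answers the two questions on the Adv-NCG mentioned above. For $k\ge n^{\varepsilon}$ with fixed $\varepsilon>0$, the last two rows show that the largest PoA of an edge adversary with budget $k$ is $\Theta(\min\{k,n^{1/3}\})$.

\section{Basic Properties}\label{sec_basic}
A network that is not robust has an agent with infinite cost, and this agent can improve by buying $k+1$ edges to everybody. So all NE networks and all optima are robust, and they have at least $(k+1)n/2$ edges. A star with $(k+1)$-fold edges has diameter $2$ after every edge attack. Two nodes that are adjacent to all other nodes achieve the same under node attacks. Hence
\begin{equation}\label{eq_opt}
\tfrac12 n^2(1+\kappa)\le \OPT\le n^2(2+\kappa).
\end{equation}

It is remarked in~\cite{CLMM16} that gadgets can prevent deletions and swaps. We use the following one. A \emph{connector} between nodes $v\ne w$ is a new node with $\lfloor\frac{k+1}{2}\rfloor$ edges to $v$ and $\lceil\frac{k+1}{2}\rceil$ edges to $w$. These edges are owned by $v$ and $w$, respectively.

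\begin{lemma}\label{lem_lock}
Let $G$ be a robust network in which every edge leads from its owner to a node of degree $k+1$. Then every strategy of finite cost for an agent $u$ contains $S_u$.
\end{lemma}
\begin{proof}
If $u$ buys fewer edges to some $w\in S_u$, then the degree of $w$ drops to at most $k$. An edge adversary can then isolate $w$. In the node case, $w$ has a single remaining neighbor, which is not $u$, and removing this neighbor isolates $w$.
\end{proof}

To bound edge costs we use fault-tolerant spanners. The two constructions below are due to Chechik et al.~\cite{CLPR10} and to Bodwin and Patel~\cite{BP19}. Let $\rho=2\lceil\log n\rceil$.

\begin{lemma}\label{lem_sparse}
Every robust network $G$ has a spanning sub-network $H$ with $\Oh(kn)$ edges that contains a breadth-first search tree of $G$ and has the following property. After any attack, the endpoints of every surviving edge of $G$ are joined by a surviving path in $H$ of length at most $\rho$. In particular, $H$ is robust.
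\end{lemma}
\begin{proof}
A multi-graph with at most $n$ nodes and at least $2n$ edges has a subgraph of minimum degree at least $3$, and hence a cycle of length at most $\rho$. Call such cycles short.

For edge attacks, choose $k+1$ times a maximal set of not yet chosen edges without a short cycle. The endpoints of any other edge are then joined by $k+1$ edge-disjoint paths of length less than $\rho$.

For node attacks, scan the edges and add $e=vw$ to $H$ if currently $d_{H-x_e}(v,w)>\rho$ for some node $x_e\notin\{v,w\}$. To count the edges of $H$, mark each node independently with probability $\frac12$, and select $e$ if its endpoints are marked and $x_e$ is not. If $e$ is the last edge added to a short cycle, then $x_e$ lies on this cycle. So the selected edges contain no short cycle, and $|E(H)|/8<2n$.

In both cases we finally add a breadth-first search tree.
\end{proof}

Let $G_u$ be $G$ without those edges of $u$ that are owned by $u$ and lie outside $H$. If $G$ has diameter $D$, then $G_u$ is robust and has diameter at most $2D$. Summing the equilibrium condition over all agents, as in~\cite{Al14}, and using~\eqref{eq_opt} gives the following.

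\begin{corollary}\label{cor_cost}
Let $G$ be a NE. Suppose that every agent $u$ can add edges to $G_u$ such that their price plus its resulting distance cost is at most $nY$. Then $cost(G)/\OPT\in\Oh(1+\frac{Y}{1+\kappa})$.
\end{corollary}

\section{Targeted Node-Removal}\label{sec_node}

\subsection{A Polynomial Lower Bound}
Our network has a center $c$ to which almost every agent would like to buy an edge. The adversary narrowly prefers some other targets, which we call decoys. A purchase that brings the buyer much closer to $c$ does the same for many other agents. This makes $c$ a better target, and without $c$ the purchase is not worth its price.

Let $A$ be a positive even constant that we fix later. Let $q$ be the largest even integer with $q^4+2q^3\le n$, and let $L=q+A\le 2q$. The hidden constants in this subsection do not depend on $A$. We start from a multi-graph with the following parts.
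\begin{itemize}
\item There is a \emph{center} $c$.
\item For each index $i\in\{1,\dots,q\}$ there is a \emph{fan}. It consists of a path from a node $b_i$ to a node $f_i$, called the \emph{rim}, and a node $a_i$ adjacent to all nodes of the rim. The rim has $L/2$ edges if $i\ge2$, and one edge if $i=1$. In addition, there are $M_i$ parallel edges between $a_i$ and $f_i$.
\item For each pair of indices $\{i,j\}$ there is a path $P_{ij}$ with $q$ edges. One of its ends is adjacent to $a_i$ and $b_i$, the other end is adjacent to $a_j$ and $b_j$, and its \emph{middle node} is adjacent to $c$.
\end{itemize}
The network $G$ is obtained by replacing every edge with one connector. So in $G$ each $P_{ij}$ has length $2q$, and all rims but the first have length $L$.

The connectors of the $M_i$ parallel edges are the \emph{heavy nodes of index $i$}. All other nodes are \emph{light}, and there are $q^3+\Oh(q^2)$ of them. We set $M_i=q^3$ for $i\ge2$ and choose $M_1$ such that $G$ has $n$ nodes. Then $n=q^4+\Oh(q^3)$ and $q^3\le M_1\in\Oh(q^3)$. The \emph{decoys} are $a_2,\dots,a_q$.

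Every node $w$ has a \emph{type} $\tau(w)$ and a \emph{height} $s(w)$. The nodes of fan $i$, including its connectors, have type $\{i\}$. The nodes of $P_{ij}$ and the five connectors attached to it have type $\{i,j\}$. We put $\tau(c)=\emptyset$. The height of a node on $P_{ij}$ is its distance from the nearer end of $P_{ij}$. The center and its neighbors have height $q$, and all other nodes have height $0$. Finally, let $L_i(x)=L$ if $x=a_i$ and $i\ge2$, and let $L_i(x)=0$ otherwise.

We use the following facts about distances.
\begin{itemize}
\item[(D1)] For every node $x$, the network $G-x$ is connected and has diameter $\Oh(q)$.
\item[(D2)] Heavy nodes of indices $i\ne j$ have distance exactly $2q+6$ in $G$, attained by the route via $a_i$, $P_{ij}$ and $a_j$.
\item[(D3)] Let $z$ be a heavy node whose index is not in $\tau(w)$. Then $d_G(w,z)\ge 2q-s(w)$. If $w\ne c$, then $2q+s(w)\le d_{G-c}(w,z)\le 2q+s(w)+\Oh(1)$.
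\item[(D4)] Let $x\ne c$. If $\tau(w)\cap\tau(x)=\emptyset$, then $d_{G-x}(w,c)\le q-s(w)+\Oh(1)$. Every heavy node $y\ne x$ of index $i$ satisfies $d_{G-x}(y,c)\le q+L_i(x)+\Oh(1)$.
\item[(D5)] If $x$ is a decoy and $u\notin\{x,c\}$, then there is an $i\in\tau(u)$ such that all heavy nodes $y$ of index $i$ satisfy $d_{G-x}(y,u)\le s(u)+L_i(x)+\Oh(1)$.
\end{itemize}
For the upper bounds, note that every node of fan $i$ is within distance $3$ of $a_i$. If $a_i$ is missing, then the rim leads to $b_i$, which is attached to the same paths. A broken path $P_{ij}$ can be bypassed through a third fan, and fan $i$ still reaches $c$ along any other of its paths. In (D5) we take the index of the fan that is nearest to $u$.

For the lower bounds, note that every path in question visits a middle node. Middle nodes have distance at least $q+3$ from all heavy nodes. They have distance at least $q-s(w)$ from $w$, since the height changes by at most $1$ along an edge. A path from $w$ to $z$ that avoids $c$ must first descend to height $0$ and then traverse some $P_{ij}$ completely.

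Let $T(\cdot)$ denote the sum of the distances over all unordered pairs of nodes. The key step is to compare an attack on $c$ with any other attack.

\begin{lemma}\label{lem_compare}
Let $G'$ arise from $G$ when an agent $u\ne c$ buys $t\le q/8$ additional edges. Let $x\notin\{u,c\}$ and $g=q-s(u)-d_{G'-x}(u,c)$. Then
$$\frac{T(G'-x)-T(G'-c)}{q^7}\le\begin{cases}-q+\Oh(t+1)&\text{if $x$ is not a decoy,}\\ A-g/2+\Oh(t+1)&\text{if $x$ is a decoy and $g\ge0$.}\end{cases}$$
\end{lemma}
\begin{proof}
Call an index \emph{free} if it does not occur in the type of $x$, of $u$, or of an endpoint of a new edge. At most $2t+4$ indices are not free. By (D3), in $G-c$ every endpoint of a new edge has distance at least $2q$ from all heavy nodes of free index.

We sum the \emph{difference} $d_{G'-x}(y,z)-d_{G'-c}(y,z)$ over all pairs. By (D1), any set of $\Oh((t+1)q^6)$ pairs contributes $\Oh((t+1)q^7)$ and can be ignored. This applies to the pairs that contain $x$ or $c$, and to the pairs of two light nodes.

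\emph{A light node $w$ and a heavy node $z$.} For all but $\Oh((t+1)q^6)$ of these pairs, $w$ lies on some $P_{ij}$ and $z$ has index $l$, where $i,j,l$ are distinct and free. Then $d_{G'-x}(w,z)\le2q-s(w)+\Oh(1)$ by (D4). Moreover, $d_{G'-c}(w,z)\ge 2q+s(w)$. For paths without new edges this is (D3). Any other path needs $s(w)$ steps to leave $P_{ij}$, and $2q$ steps after its last new edge. So the difference is at most $-2s(w)+\Oh(1)$. The heights on one path $P_{ij}$ sum to $q^2$. Hence all these pairs contribute at most
$$-2q^2\binom q2\,q^4+\Oh((t+1)q^7)=-q^8+\Oh((t+1)q^7).$$

It remains to consider two heavy nodes $y$ and $z$. If they have the same index, then they have two common neighbors and the difference is $0$. So let their indices be $i\ne j$.

\emph{Both indices are free.} Then $d_{G'-x}(y,z)\le 2q+6$ by (D2). In $G'-c$, a path from $y$ to $z$ that uses a new edge has length at least $4q$. So the difference is at most $0$.

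\emph{Neither index is free.} We ignore the $\Oh((t+1)q^6)$ pairs that have an index in $\tau(x)$. For the other pairs, $d_{G'-x}(y,z)\le 2q+6$. Take a shortest path from $y$ to $z$ in $G'-c$. If it avoids $x$, then the difference is at most $0$. Otherwise $x$ splits it into two parts, one of which avoids $u$ and thus all new edges. This part has length at least $2q$ by (D3), so the difference is at most $6$. The total is $\Oh((t+1)^2q^6)\subseteq\Oh((t+1)q^7)$.

\emph{Only $j$ is free.} There are $\Oh((t+1)q^7)$ such pairs. We have $d_{G'-c}(y,z)\ge 2q$ and $d_{G'-x}(c,z)\le q+\Oh(1)$. So the difference is at most
$$d_{G'-x}(y,c)-q+\Oh(1)\le L_i(x)+\Oh(1).$$
This finishes the proof if $x$ is not a decoy. If $x$ is a decoy, then the terms $L_i(x)$ sum to at most $Lq^3n=Lq^7+\Oh(q^7)$. For the index $i$ from (D5), which is not free, the route through $u$ gives
$$d_{G'-x}(y,c)\le q-g+L_i(x)+\Oh(1).$$
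At least $q^4/2$ heavy nodes have a free index, so we save an additional $g$ on at least $q^7/2$ pairs. Since $L-q=A$, the claim follows.
\end{proof}

\begin{lemma}\label{lem_decoys}
If $A$ is large enough, then the nodes $x$ that maximize $T(G-x)$ are exactly the decoys.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem_compare} with $t=0$, every node $x\ne c$ that is not a decoy has $T(G-x)<T(G-c)$. Now let $x=a_l$ be a decoy. We bound $T(G-x)-T(G-c)$ from below.

We ignore $\Oh(q^6)$ pairs as before. By (D3), a remaining pair of a light node $w$ and a heavy node has difference at least $-2s(w)-\Oh(1)$. These pairs contribute at least $-q^8-\Oh(q^7)$. By (D2), every pair of heavy nodes has non-negative difference. If exactly one of the two has index $l$, then every path between them in $G-x$ traverses the rim of fan $l$ and then visits a middle node. So their difference is at least $L-6$. There are at least $q^7-q^6$ such pairs. Altogether,
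$$T(G-x)-T(G-c)\ge(A-\Oh(1))q^7>0.$$
By symmetry, all decoys have the same value.
\end{proof}

\begin{theorem}\label{thm_node_lower}
The PoA of the targeted node adversary is in $\Omega(n^{1/4})$.
\end{theorem}
\begin{proof}
Fix $A$ as in Lemma~\ref{lem_decoys}, and let $\alpha=Bn$ for a sufficiently large constant $B$. Every heavy agent has distance at least $2q$ to all but $\Oh(q^3)$ nodes. So $cost(G)\in\Omega(n^2q)$, whereas $\OPT\le(2+2B)n^2$ by~\eqref{eq_opt}. It remains to prove that $G$ is a NE.

An agent $u$ faces a uniformly random decoy $x\ne u$. With probability $1-\Oh(1/q)$ the types of $x$ and $u$ are disjoint. In this case (D4) shows that $u$ reaches all but $\Oh(q^3)$ nodes via $c$ within $2q-s(u)+\Oh(1)$ steps. With (D1) we get
\begin{equation}\label{eq_before}
dist_G(u)\le n\big(2q-s(u)+\Oh(1)\big).
\end{equation}

Suppose that $u$ has an improving move. By Lemma~\ref{lem_lock}, this move only adds some number $t\ge1$ of edges, and~\eqref{eq_before} gives $t\le 3q/B$. Let $G'$ be the new network. Then some node $x$ that maximizes $T(G'-x)$ over $V\setminus\{u\}$ satisfies
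\begin{equation}\label{eq_improve}
Bnt+\delta_{G'-x}(u)<dist_G(u).
\end{equation}
Let $\eta=d_{G'-x}(u,c)$, with $\eta=\infty$ if $x=c$, and let $g=q-s(u)-\eta$.

Consider a shortest path in $G'-x$ from $u$ to a heavy node whose index is free, in the sense of the proof of Lemma~\ref{lem_compare}. Only its first edge can be new. If the part of the path that lies in $G$ avoids $c$, then it has length at least $2q$ by (D3). Otherwise the path needs at least $\eta$ steps to reach $c$ and at least $q$ further steps. There are $n-\Oh(tq^3)$ heavy nodes of free index, so
$$\delta_{G'-x}(u)\ge n\big(\min\{2q,q+\eta\}-\Oh(t)\big).$$
Together with~\eqref{eq_before} and~\eqref{eq_improve}, this yields $Bt<\max\{-s(u),g\}+\Oh(t)$. The hidden constants do not depend on $B$, so $g\ge Bt/2$ for large $B$. In particular, $x\ne c$ and $u\ne c$.

Now Lemma~\ref{lem_compare} applies. Since $1\le t\le3q/B$ and $g\ge Bt/2$, both of its bounds are negative for large $B$. Thus $T(G'-x)<T(G'-c)$, which contradicts the choice of $x$.
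\end{proof}

\begin{remark}
The lower bound also holds if the adversary maximizes over all nodes and the removed agent pays $n$ times the diameter of the network before the attack. Each decoy is hit with probability $\Oh(1/q)$, so~\eqref{eq_before} remains true. Moreover, $G'$ has diameter at least $2q$, so $x=u$ cannot satisfy~\eqref{eq_improve}.
\end{remark}

\subsection{An Almost Matching Upper Bound}
We first show that if the average distance is large, then two well-chosen nodes are noticeably more central than an average node. For a connected graph $G$ we fix a median $m$ and let
$$\gamma(G)=W(G)-\min_{v}\bar d_G(\{m,v\})\ge0.$$

\begin{lemma}\label{lem_two}
Every connected graph $G$ on $N$ nodes satisfies $W(G)\in\Oh\big(1+\gamma(G)^{3/4}N^{1/4}\big)$.
\end{lemma}
\begin{proof}
Write $W=W(G)$, $\gamma=\gamma(G)$ and $\varepsilon=\gamma/W$. Since $W\le N$, we may assume that $W\ge10$ and $\varepsilon\le 1/2000$. Let $y$ and $z$ be independent uniformly random nodes, and let $p(z)=d(m,z)$. Then $W-\gamma\le\mathbb E\,p(z)\le W$, and every node $v$ satisfies
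\begin{equation}\label{eq_median}
\mathbb E\,\big(p(z)-d(v,z)\big)^+=\bar d(m)-\bar d(\{m,v\})\le\gamma .
\end{equation}
Averaging over $v$ gives $\mathbb E\,|d(y,z)-p(z)|\le3\gamma$. Since $d$ is symmetric, we get $\mathbb E\,|p(y)-p(z)|\le6\gamma$, and hence $\mathbb E\,|p(z)-W|\le7\gamma$. Therefore
$$\mathbb E\,|d(y,z)-W|\le10\gamma\qquad\text{and}\qquad \mathbb E\,\big(W-d(v,z)\big)^+\le8\gamma\quad\text{for every node }v.$$

We say that two nodes are \emph{near} if their distance is at most $0.95W$. By the second bound, every node is near at most $160\varepsilon N$ nodes. We call an ordered pair \emph{normal} if its distance lies between $0.99W$ and $1.01W$. By the first bound, at most a fraction $1000\varepsilon\le\frac12$ of all pairs is not normal. We call a node \emph{bad} if it forms a normal pair with fewer than $N/2$ nodes. There are at most $2000\varepsilon N$ bad nodes.

For every normal pair $(z_1,z_2)$ fix a shortest path. Its \emph{core} consists of its nodes at distance between $0.4W$ and $0.6W$ from $z_1$. The core has at least $W/10$ nodes, and each of them is within distance $0.61W$ of both $z_1$ and $z_2$.

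Suppose that for at least $N^2/4$ normal pairs the core contains only bad nodes. Counting triples $(z_1,z_2,w)$ in which $w$ is bad and near both $z_1$ and $z_2$ gives
$$\frac{N^2}{4}\cdot\frac W{10}\le 2000\varepsilon N\,(160\varepsilon N)^2 .$$
Otherwise at least $N^2/4$ normal pairs have a core node $v$ that is not bad. There are at least $N/2$ nodes $z_3$ such that $(v,z_3)$ is normal. A shortest path from $v$ to $z_3$ has at least $W/10$ nodes at distance between $0.1W$ and $0.3W$ from $v$. Each of them is within distance $0.91W$ of $z_1$, $z_2$ and $z_3$. Counting quadruples gives
$$\frac{N^3}{8}\cdot\frac W{10}\le N\,(160\varepsilon N)^3 .$$
In both cases $W\in\Oh(\varepsilon^3N)$, that is, $W^4\in\Oh(\gamma^3N)$.
\end{proof}

An agent needs one purchase that pays off under all attacks at once. For a $2$-connected network $G$, let $C$ be the largest of $W(G)$ and all values $W(G-x)$, and let $\Gamma=C^{4/3}n^{-1/3}$. Note that $\Gamma\le C\le n$.

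\begin{lemma}\label{lem_robust_set}
Every $2$-connected network $G$ has a set $S$ of $\Oh(\log n)$ nodes such that for every node~$x$,
$$\sum_{z\ne x}d_{G-x}(S\setminus\{x\},z)\le n\big(C-\Omega(\Gamma)+\Oh(1)\big).$$
\end{lemma}
\begin{proof}
Let $G^*$ be $G$ or one of the networks $G-x$. Then
\begin{equation}\label{eq_slack}
\big(C-W(G^*)\big)+\gamma(G^*)\ge\Omega(\Gamma)-\Oh(1),
\end{equation}
and both summands are non-negative. Indeed, if $W(G^*)\le C/2$, then the first summand is at least $\Gamma/2$. Otherwise Lemma~\ref{lem_two} gives $\Gamma\in\Oh(1+\gamma(G^*))$.

Write $W=W(G)$ and $\gamma=\gamma(G)$. Let $\{m,v\}$ attain the minimum in the definition of $\gamma$, and let $f(z)=d_G(\{m,v\},z)$. The average of $f$ is $W-\gamma$. Give each node $z$ the weight $\frac1n\sum_y(d_G(y,z)-f(z))^+$. Over all pairs, $d_G(y,z)-f(z)$ has average $\gamma$, and $(f(z)-d_G(y,z))^+$ has average at most $\gamma$ by~\eqref{eq_median}. So the total weight is at most $2\gamma n$.

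Take a shortest-path forest rooted at $\{m,v\}$. There is a set $R\supseteq\{m,v\}$ of at most $22$ nodes such that every component of the forest without $R$ has at most $n/10$ nodes and weight at most $\gamma n/5$. To find it, repeatedly pick a deepest node whose subtree has more than $n/10$ nodes and discard this subtree. Then do the same in the original forest for the weight bound.

We put $R$ into $S$. For each $x\in R$ we also add the two nodes that define $\gamma(G-x)$. By~\eqref{eq_slack}, this settles all $x\in R$.

Now let $x\notin R$, and let $X$ be its component. Every $z\notin X$ is joined to its nearest ancestor in $R$ by a path that avoids $X$. So $d_{G-x}(R,z)\le f(z)$ for these nodes. To serve $X$ we use a further node $y\notin X$. Let $e(y,z)=d_{G-x}(y,z)-d_G(y,z)\ge0$ and
$$Z(y)=\sum_{z\in X\setminus\{x\}}\Big[\big(d_G(y,z)-f(z)\big)^++e(y,z)\Big].$$
Then
$$\sum_{z\ne x}d_{G-x}(R\cup\{y\},z)\le n(W-\gamma)+Z(y).$$
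The sum of $e$ over all ordered pairs of $G-x$ is at most $n^2(C-W+2)$. In this sum, every pair with exactly one node in $X$ appears twice. Hence
$$\sum_{y\notin X}Z(y)\le n^2\left(\frac\gamma5+\frac{C-W+2}{2}\right).$$
There are at least $0.9n$ nodes outside $X$. By Markov's inequality, at least $0.3n$ of them satisfy $Z(y)\le n\big(\frac\gamma3+\frac56(C-W+2)\big)$. For each such $y$,
$$\sum_{z\ne x}d_{G-x}(R\cup\{y\},z)\le n\left(C-\frac{C-W}{6}-\frac{2\gamma}3+2\right),$$
which suffices by~\eqref{eq_slack}. With positive probability, a sample of $\Oh(\log n)$ random nodes contains a suitable $y$ for every $x\notin R$. We add such a sample to $S$.
\end{proof}

\begin{theorem}\label{thm_node_upper}
The PoA of the targeted node adversary is in $\Oh(n^{1/4}\log^{3/4}n)$.
\end{theorem}
\begin{proof}
Let $G$ be a NE, and let $M$ be the set of nodes $x$ that maximize $W(G-x)$. Every agent $u$ has $dist_G(u)\ge\frac1{|M|}\sum_{x\in M\setminus\{u\}}\delta_{G-x}(u)$. We sum over all agents and use that all distances are below $n$. This gives
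$$\sum_u dist_G(u)\ge(n-1)^2\max_xW(G-x)\ge n^2(C-2).$$
So some agent has distance cost at least $n(C-2)$. This agent does not gain by buying additional edges to the set $S$ from Lemma~\ref{lem_robust_set}. Therefore $\Gamma\in\Oh(1+\kappa\log n)$, and
$$C\in\Oh\big((1+\kappa)\,n^{1/4}\log^{3/4}n\big).$$

Now let any agent $u$ add edges to $S$ in the network $G_u$, and let $x\ne u$. Consider a shortest path in $G-x$ from $S\setminus\{x\}$ to a node $z$. If it avoids $u$, then it is still available. Otherwise we follow it from $u$ on, and we replace the first edge by a path of length at most $\rho$ in $H-x$. So Corollary~\ref{cor_cost} applies with $Y\in\Oh(C+(1+\kappa)\log n)$, and the theorem follows.
\end{proof}

\section{Random Node-Removal and Edge-Removal}\label{sec_edges}

\subsection{Upper Bounds on the Price of Anarchy}
We start with a version of the region-growing argument of Demaine et al.~\cite{De12} that does not mention equilibria.

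\begin{lemma}\label{lem_grow}
Let $G$ be a connected network of diameter $D$, let $\ell\ge1$ be an integer, and let $Q=4^{\ell+2}$. There are a node $u$ and a set $S\ni u$ with $|S|\le n^{1/\ell}+1$ and $\bar d_G(u)-\bar d_G(S)\ge D/Q-1$.
\end{lemma}
\begin{proof}
Let $r_0=\lfloor D/(6\cdot4^\ell)\rfloor$. It suffices to achieve a difference of $r_0/2$, so we may assume $r_0\ge1$. Suppose that the ball of radius $D/8$ around some node $v$ has at least $n/2$ nodes. Take a node $u$ with $d(u,v)\ge D/2$ and let $S=\{u,v\}$. Every node of the ball is closer to $v$ than to $u$ by at least $D/4$, and we are done.

Otherwise, let $N(r)$ be the smallest size of a ball of radius $r$. For some $r=4^ir_0$ with $0\le i<\ell$ we have $N(4r)\le n^{1/\ell}N(r)$. Let $u$ be the center of a smallest ball of radius $4r$. Take a maximal set of nodes at distance $3r$ from $u$ whose pairwise distances exceed $2r$. Their balls of radius $r$ are disjoint and lie in the ball around $u$, so there are at most $n^{1/\ell}$ of them. Let $S$ consist of these nodes and $u$.

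If $d(u,z)\ge3r$, then the node at distance $3r$ on a shortest path from $u$ to $z$ is within distance $2r$ of $S$. Hence $d(S,z)\le d(u,z)-r$. Since $3r\le D/8$, this holds for at least $n/2$ nodes $z$.
\end{proof}

\begin{theorem}\label{thm_random_node}
The PoA of the random node adversary is in $\Oh(8^{\sqrt{\log n}})$.
\end{theorem}
\begin{proof}
Let $G$ be a NE of diameter $D$. Since $G$ is $2$-connected, $D\le n/2$. Apply Lemma~\ref{lem_grow} with $\ell=\lceil\sqrt{\log n}\rceil$, and let $u$ buy additional edges to $S$. This does not change the distribution of the attack. For every $z$, a fixed shortest path from $S$ to $z$ survives with probability at least $\frac13$, and then $u$ saves at least $d_G(u,z)-d_G(S,z)-1$. So $\frac n3(D/Q-2)\le\alpha2^\ell$, which gives $D\in\Oh(8^\ell(1+\kappa))$.

For any agent $u$ and node $z$, the network $G_u$ has a path of length at most $2D$ between them. An inner node of this path is removed with probability at most $\frac{2D}{n-1}$, and the distance is then still below $n$. So Corollary~\ref{cor_cost} applies with $Y=4D$.
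\end{proof}

The next lemma explains why edges behave differently from nodes. With $\Oh(k)$ extra edges, an agent can protect most of the benefit of a purchase against every edge attack. No such protection was available for an edge to the center in Section~\ref{sec_node}. Let $\Delta(G)=\max_{|F|\le k}W(G-F)-W(G)$.

\begin{lemma}\label{lem_guard}
Let $G$ be a $(k+1)$-edge-connected network of diameter $D$, let $S\ne\emptyset$ be a set of nodes, and let $t\ge4$. Every agent $u$ can buy at most $|S|+2tk$ additional edges such that the new network $G'$ has the following properties for every set $F$ of at most $k$ edges.
\begin{itemize}
\item[(a)] The set $X$ of nodes $z$ with $d_{G'-F}(u,z)>1+d_G(S,z)$ has size at most $n/t$.
\item[(b)] We have $\delta_{G'-F}(u)\le n(1+\bar d_G(S)+R)$ for each of the values
$$R=\frac Dt+\frac n{t^2},\qquad R=\frac{6kD}t,\qquad R=\frac{2D}t+\frac23\Delta(G).$$
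\end{itemize}
For the random edge adversary, (b) also holds in expectation with $R=5D/t$.
\end{lemma}
\begin{proof}
(a) Let $\sigma=\frac n{tk}$, and take a shortest-path forest rooted at $S$. Repeatedly cut off the subtree of a deepest node whose subtree has more than $\sigma$ nodes. At most $|S|$ trees remain, each with at most $\sigma$ nodes. We call all resulting trees \emph{pieces}. For every piece $P$ whose root is not $u$, agent $u$ buys $\lceil|P|/\sigma\rceil$ edges to the root. These are at most $|S|+2n/\sigma=|S|+2tk$ edges.

Deleting an edge of a piece separates at most $\sigma$ nodes from its root. Deleting all new edges to the root of $P$ takes at least $|P|/\sigma$ deletions. So $|X|\le k\sigma=n/t$.

(b) Since $G'-F$ is connected, every $z\in X$ is within distance $|X|$ of a node outside $X$. Hence $d_{G'-F}(u,z)\le1+D+n/t$, which gives the first value.

Under the random adversary, a fixed route of length at most $1+d_G(S,z)$ from $u$ to $z$ is hit with probability at most $(D+1)k/|E(G')|\le4D/n$. So $\mathbb E|X|\le4D$, and $\mathbb E\,[\,|X|(D+n/t)\,]\le 5nD/t$. This proves the last claim.

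For the second value, note that $F$ splits a breadth-first search tree of $G$ into at most $k+1$ trees of diameter at most $2D$. A shortest path in $G-F$ has at most $2D+1$ nodes in each of them. So $G-F$ has diameter at most $(k+1)(2D+1)\le6kD$.

For the third value, let $e(y,z)=d_{G-F}(y,z)-d_G(y,z)$. For $z\in X$ and $y\notin X$ we have
$$d_{G'-F}(u,z)\le1+2D+e(y,z).$$
Since $e$ is symmetric and non-negative, its sum over these pairs is at most $n^2\Delta(G)/2$. Averaging over the at least $3n/4$ nodes $y\notin X$ gives the claim.
\end{proof}

\begin{theorem}\label{thm_edges}
The PoA of every edge adversary with budget $k$ is in $\Oh(\min\{k16^\lambda,n^{1/3}\})$. It is in $\Oh(16^\lambda)$ for the random edge adversary, and in $\Oh(16^\lambda+\sqrt{\log n})$ for the targeted and the worst-case edge adversary.
\end{theorem}
\begin{proof}
Let $G$ be a NE of diameter $D$. No purchase from Lemma~\ref{lem_guard} is an improving move. So for all $u$, $S$ and $t\ge4$,
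\begin{equation}\label{eq_guard}
\bar d_G(u)\le\frac{dist_G(u)}n\le\frac{\alpha(|S|+2tk)}n+1+\bar d_G(S)+R .
\end{equation}

Under the targeted and the worst-case adversary, some agent has distance cost at least $n(W(G)+\Delta(G))$. We apply~\eqref{eq_guard} to this agent, with $S$ consisting of a median and with the third value of $R$. This gives $\Delta(G)\le2t\kappa+1+2D/t+\frac23\Delta(G)$, and hence
\begin{equation}\label{eq_delta}
\Delta(G)\le6t\kappa+3+6D/t .
\end{equation}

\emph{The diameter.} It follows that~\eqref{eq_guard} holds with $R=\beta D/t+\Oh(1+t\kappa)$, where $\beta=6$ for the three special adversaries and $\beta=6k$ in general. Let $\ell=\lceil\lambda\rceil$, so that $n^{1/\ell}\le2^\ell(k+1)$. For $u$ and $S$ from Lemma~\ref{lem_grow} we obtain
$$\frac DQ\le\frac{\beta D}t+\Oh\big(1+(2^\ell+t)\kappa\big).$$
With $t=2\beta Q$ this yields $D\in\Oh(\beta16^\lambda(1+\kappa))$. Alternatively, we take $\ell=3$, $t=\max\{2Q,n^{1/3}\}$ and the first value of $R$. This yields $D\in\Oh(n^{1/3}(1+\kappa))$ for every adversary.

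\emph{The social cost.} We let each agent $u$ apply Lemma~\ref{lem_guard} to $G_u$ with $S=\{u\}$, and we use Corollary~\ref{cor_cost}. For any adversary, $t=4k$ gives $Y\in\Oh(D+k\kappa)$, and $t=4n^{1/3}$ gives $Y\in\Oh(D+n^{1/3}(1+\kappa))$. For the random adversary, $t=4$ gives $Y\in\Oh(D+\kappa)$. This proves the first two claims.

For the last claim, let $G'$ be the network after this purchase. Fix an attack $F$, and let $z\in X$ and $y\notin X$. A shortest path from $y$ to $z$ in $G-F$ is available in $G'-F$ unless it visits $u$. If it does, we follow it from $u$ on and replace the first edge by a path in $H-F$. In both cases
$$d_{G'-F}(u,z)\le1+3D+\rho+\big(d_{G-F}(y,z)-d_G(y,z)\big).$$
Averaging over $y$ as in Lemma~\ref{lem_guard} gives $\delta_{G'-F}(u)\le n(1+3D+\rho/t+\Delta(G))$. By~\eqref{eq_delta} with $t=4$, we have $\Delta(G)\in\Oh(D+\kappa)$. So the purchase with $t=4\sqrt{\log n}$ gives $Y\in\Oh(D+(1+\kappa)\sqrt{\log n})$.
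\end{proof}

\begin{remark}
The proof only needs that \emph{some} agent has infinite cost in every network that is not robust. So the bound $\Oh(16^{\sqrt{\log n}})$ also holds for a local adversary as proposed in~\cite{CLMM16}, where every agent expects the failure of one uniformly random incident edge.
\end{remark}

\subsection{Lower Bounds on the Price of Anarchy}
Consider a star with $(k+1)$-fold edges that are owned by the center. By Lemma~\ref{lem_lock}, it is a NE for $\alpha\ge1$ under every edge adversary. So the PoA is always at least $1$, which covers the cases in which our lower bounds are constant. We will also use that $k$ deletions cannot break three connectors between the same two nodes, since $3\lfloor\frac{k+1}2\rfloor\ge k+1$.

We need the Hanoi graphs of Lavrov, Loh and Messegu\'e~\cite[Section~3.1, Lemmas~3.1 and~3.2]{LLM19}. For $h\ge2$ and an alphabet of size $r$, the nodes are the words of length $h$ in which consecutive symbols differ. Every degree is less than $r$, and permuting the alphabet is an automorphism. Any two words have distance at most $d=2^h-1$, and equality holds if they have no symbol in common. Subdividing these graphs and testing deviations against words with unused symbols follows Schlegel~\cite{Sch26}. We assign the edges to the opposite endpoints, so that Lemma~\ref{lem_lock} applies.

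\begin{theorem}\label{thm_hanoi}
The PoA of every edge adversary with budget $k$ is in $\Omega(2^{\lambda/4})$. The PoA of the random node adversary is in $\Omega(2^{\sqrt{\log n}/4})$.
\end{theorem}
\begin{proof}
We may assume that $h=\lfloor\lambda/4\rfloor\ge2$. Let $r=32\cdot4^hk$ and $\alpha=2n/k$. Then
$$\log(2r^{h+1})\le7h^2+\tfrac32h\log k\le\log n.$$
So we can obtain an $n$-node network $G$ by replacing every edge of the Hanoi graph with at least three connectors, distributed as evenly as possible.

The symbols of a connector are those of its two words. By symmetry, a symbol occurs in at most a fraction $h/r$ of the words and $2h/r$ of the Hanoi edges. Thus it occurs in at most $3hn/r$ nodes of $G$, and every node shares a symbol with at most $6h^2n/r\le n/2$ nodes.

Let $\chi_v=1$ if $v$ is a connector and $\chi_v=0$ otherwise. Nodes $v$ and $z$ without a common symbol have distance exactly $2d+\chi_v+\chi_z$. So $cost(G)/\OPT\in\Omega(2^h)$ by~\eqref{eq_opt}. It remains to show that $G$ is a NE.

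After any $k$ edge deletions, any two nodes $u$ and $z$ still have distance at most $2d+\chi_u+\chi_z\le2^{h+1}$. By Lemma~\ref{lem_lock}, a deviating agent $u$ only adds some number $t\ge1$ of edges. If $z$ shares no symbol with $u$ or with the $t$ other endpoints, then its new distance from $u$ is at least $2d+\chi_u+\chi_z$, even without an attack. So $u$ saves at most
$$(t+1)\cdot\frac{6h^2n}r\cdot2^{h+1}\le\frac{tn}k<t\alpha .$$

For the random node adversary we use the same network with $k=1$. It is $2$-connected. Indeed, given a word $x$ and two of its neighbors in the Hanoi graph, take a word $z$ that shares no symbol with the three. All three have distance $d$ from $z$, so the shortest paths from the two neighbors to $z$ avoid $x$.

A fixed shortest path in $G$ loses an inner node with probability at most $\frac{2d+1}{n-1}$, and every path in $G$ has length at most $2r^h$. So the attack adds at most $(2d+1)\cdot2r^h\le n$ to the expected distance cost of $u$. Buying $t\ge1$ edges therefore saves at most $tn+n\le t\alpha$.
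\end{proof}

Finally, we show that the terms $k$ and $n^{1/3}$ in Theorem~\ref{thm_edges} are necessary. As in~\cite{DLW25}, the adversary that causes the worst equilibria is not the most destructive one. The \emph{threshold adversary} with parameter $\theta$ removes nothing if the network is robust and already has average distance at least $\theta$. Otherwise it acts like the targeted edge adversary.

\begin{theorem}\label{thm_threshold}
For all $n$ and $k$ there is a $\theta$ such that the threshold adversary with budget $k$ has PoA in $\Omega(\min\{k,n^{1/3}\})$.
\end{theorem}
\begin{proof}
Let $D$ be the largest multiple of $4$ with $2560D\le k$ and $64000D^3\le n$. We may assume $D\ge4$. Let $N=12800D^3$, and take nodes $v_i$ for $i\in\mathbb Z_N$. For every multiple $i\ne0$ of $D$, add a node with $k$ edges owned by $v_i$ and one edge owned by $v_0$. We call the latter edge a \emph{spoke}. Then add connectors between $v_i$ and $v_{i+1}$ for all $i$.

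The node $v_i$, its connectors to $v_{i+1}$ and its spoke node, if present, have \emph{position} $i$. Since $n\ge5N$, we can use at least three connectors everywhere such that there are $n$ nodes in total and every position holds $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ of them.

The resulting network $G$ is robust and has diameter at most $2D+6\le4D$. Every edge except the spokes changes the position by at most $1$. At least $n/4$ nodes have a position at distance at least $D/4$ from all multiples of $D$. Each of them has distance at least $D/4$ from at least $n/2$ nodes, so $W(G)\ge D/32$. Let $\theta=W(G)$ and $\alpha=n/k$. By~\eqref{eq_opt}, it suffices to show that $G$ is a NE.

In $G$ there is no attack, and every distance cost is at most $4Dn$. By Lemma~\ref{lem_lock}, an improving move of an agent $u$ only adds edges, and it adds fewer than $4Dk$ of them. It must shorten some distance, so it triggers a targeted attack on the new network $G'$.

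Split the positions into $10D$ arcs of $1280D^2$ consecutive positions. At least $8D$ arcs contain neither $u$ nor $v_0$, and one of them is incident to at most $k/2$ new edges. The adversary can delete these edges and the $1280D\le k/2$ spokes into this arc. The middle half of the arc holds at least $\frac{n}{40D}$ nodes. These then have distance at least $320D^2$ from the at least $n/2$ nodes outside the arc. So every targeted attack $F$ satisfies $W(G'-F)\ge8D$. The triangle inequality via $u$ gives
$$\delta_{G'-F}(u)\ge \frac n2\,W(G'-F)\ge4Dn.$$
Hence the move is not improving.
\end{proof}

\section{Conclusion}
The difference between accidents and attacks persists when the agents prepare for them strategically. Random failures and targeted attacks on edges keep the PoA subpolynomial, while one targeted node raises it to $n^{1/4}$, up to a logarithmic factor. The reason is that an agent can cheaply protect a purchase against edge deletions, but it may be unable to protect it against the loss of the node it connects to.

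Several questions remain. We do not know whether the factor $\log^{3/4}n$ in Theorem~\ref{thm_node_upper} or the term $\sqrt{\log n}$ in Theorem~\ref{thm_edges} is needed. Removing the latter would give a constant PoA for targeted attacks on $k\ge n^\varepsilon$ edges. Attacks on several nodes are also open, and so is a matching lower bound for the local adversary, to which Lemma~\ref{lem_lock} does not apply.

\end{document}
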